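\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\bf Path Planning among Unknown Poisson Convex Obstacles\\ with Cost Polynomial in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study path planning in $\R^n$ among unknown translates of one convex body, placed by a Poisson process. Let $\Phi$ be the mean number of obstacles covering a point, so that a fraction $e^{-\Phi}$ of space is free. We give a planner of polynomial cost for every convex body, all large $n$ and all $\Phi\le\alpha_0n$, where $\alpha_0>0$ is an absolute constant. Lengths are measured in linear coordinates adapted to the body, and the start and target are conditioned to be free and lie at distance $\Lambda\le e^{n/4}$. With probability at least $1-e^{-n/3}$, in $O(n^4\Lambda+n^8)$ steps, one robot with a short-range sensor comes within $4n^4$ of the target. With the same bounds, two robots that start at the two ends and share their observations meet, which gives an exact path. The density is optimal up to an absolute constant: above a larger multiple of $n$, distant points are disconnected with high probability. For unit balls, fixed $0<\theta<1$, large $n$ and $\Phi\le\theta n/3$, a deterministic robot with any positive sensing radius reaches the exact target along a path of length at most $\Lambda/(1-\theta)$, with probability at least $1-(1+\Lambda)e^{-n^{1/4}}$.
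\end{abstract}

\section{Introduction}
This paper asks how cluttered an unknown environment in $\R^n$ can be if a robot is to cross it at a cost polynomial in $n$. The robot knows where the target is, but it sees an obstacle only at short range. The question comes from the work of Zhai, Egerstedt and Zhou \cite{zhai}. Their planner alternates gradient and diffusion stages, guided by the Fokker--Planck equation (FPE), and they prove that it is complete. Their experiments, in up to $20$ dimensions, suggest that it scales well, especially when the search is restricted to a subspace near obstacles. However, the planner leaves a trap by filling it with lattice points, and no polynomial bound on the total cost is proved.

In the worst case there is no such bound. With a contact sensor and a fixed clearance, the necessary travel can grow like the $n$-th power of the optimal length \cite{kramer}. We therefore consider typical environments, in the standard model of random clutter: the obstacles are translates of a convex body by the points of a Poisson process. The density is measured by the mean number $\Phi$ of obstacles covering a point. We are interested in $\Phi$ of order $n$. The obstacles then overlap heavily, and free space has an exponentially small volume fraction.

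The usual planning guarantees do not cover this regime. A probabilistic road map \cite{prm} built from uniform samples spends $e^{\Phi}$ samples per vertex on average. The potential and hybrid feedback methods of \cite{paternain,sawant} handle convex obstacles in any dimension, but require them to be disjoint. Karaman and Frazzoli \cite{forest} analyze flight through a Poisson forest in the plane.

For spherical obstacles the model is known in physics as the random Lorentz gas. Simulations in dimensions up to $9$ suggest that free space stops percolating when $\Phi$ is of order $n$ \cite{biroli,cchy}, and Charbonneau and Michelen \cite{cm} have recently studied this critical value rigorously in high dimensions. Percolation concerns the existence of long paths, which can be far from the ability to find a path between prescribed points. On the percolated hypercube, for example, local routing is superpolynomial in a wide range of densities at which a giant component exists \cite{abow}.

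We show that, for Poisson convex obstacles, the densities at which paths exist and at which they can be found efficiently agree up to a constant that depends on neither the shape nor the dimension. The first two results below use linear coordinates adapted to the obstacle. The first and third are for large $n$.
\begin{enumerate}
\item For every convex obstacle and $\Phi\le\alpha_0n$, free points at distance $\Lambda\le e^{n/4}$ can be joined, with high probability, using $O(n^4\Lambda+n^8)$ short-range sensor readings. The exact path is grown from both ends. A single robot working from one end comes within $4n^4$ of the target (Theorem \ref{thm:main}).
\item For $\Phi\ge\alpha_1n$ and $\Lambda\ge192n$, with high probability no path exists (Theorem \ref{thm:block}).
\item For unit balls and $\Phi\le\theta n/3$, with $0<\theta<1$ fixed, a single deterministic robot reaches the exact target with travel at most $\Lambda/(1-\theta)$. The failure probability is at most $(1+\Lambda)e^{-n^{1/4}}$ (Theorem \ref{thm:ball}).
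\end{enumerate}
The first statement is the main result. We know of no earlier polynomial bound for point-to-point planning at these densities. The second is a first-moment estimate, included to show that the order $n$ cannot be improved.

The random step of our planner is that of the edge-walk of Lovett and Meka \cite{lm}: it is orthogonal to all nearly tight constraints. Their walk stays in a fixed polytope and accumulates constraints. Ours must travel a long way, so it must lose old constraints as fast as it meets new ones, although those constraints determine its motion. Proving this for an arbitrary convex shape is the main work.

Section \ref{sec:alg} describes the algorithm and states the first two theorems, and Section \ref{sec:ex} gives examples. Section \ref{sec:ball} treats spherical obstacles. Section \ref{sec:fpe} relates both methods to the FPE and optimal transport. The proofs are in Section \ref{sec:proof}.

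\section{Algorithm}\label{sec:alg}
Let $K\subset\R^n$ be a convex body of volume $V$, and let $\Pi$ be a Poisson process of intensity $\lambda$. The obstacles are the sets $c+K$ with $c\in\Pi$, and $\Phi=\lambda V$. A point is \emph{free} if it is in the interior of no obstacle, and a path is \emph{feasible} if all its points are free. We write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball.

Fix a start $x_s$ and a target $x_t$, and put $\Lambda=|x_s-x_t|$. In all three theorems, \emph{probabilities are conditional on $x_s$ and $x_t$ being free}. Equivalently, $\Pi$ is restricted to the complement of $(x_s-K)\cup(x_t-K)$. Both points then have positive clearance almost surely.

For $c\in\R^n$ let
\[
f_c(x)=\dist(x,c+K),\qquad \nu_c(x)=\nabla f_c(x)\quad\text{when }f_c(x)>0 .
\]
The vector $\nu_c(x)$ has unit length, and convexity gives
\begin{equation}\label{eq:convex}
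f_c(x+z)\ge f_c(x)+\ip{\nu_c(x)}{z}.
\end{equation}
As in \cite{zhai}, a sensor of radius $R$ detects every obstacle within distance $R$. It reports the nearest point of each, and hence $\nu_c(x)$.

\subsection{Choice of coordinates}
Let $M=K+6B$. Let $S_M$ be its surface area measure on the unit sphere, with total mass $S$. We say that $K$ is in \emph{normal position} if
\begin{equation}\label{eq:normal}
\vol(M)=2V,\qquad \int uu^{T}\,dS_M(u)=\frac Sn I .
\end{equation}
This is a variant of Petty's position \cite{petty}, and the variational argument below follows Giannopoulos and Milman \cite{gm}. We use standard facts about convex bodies from \cite{schneider}.

\begin{proposition}
Every convex body has an invertible linear image in normal position.
\end{proposition}
\begin{proof}
The centered ellipsoids $\mathcal E$ with $\vol(K+\mathcal E)\le2V$ are uniformly bounded, so one of them has maximal volume. Equality holds for it, since otherwise it could be dilated. Choose coordinates in which it is $6B$. For a symmetric matrix $A$, the first variation of volume gives
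\[
\frac{d}{dh}\Big|_{h=0}\vol(K+6e^{hA}B)=6\int\ip{Au}{u}\,dS_M(u).
\]
If the second identity in \eqref{eq:normal} failed, some $A$ with $\tr A>0$ would make this derivative negative. This contradicts maximality.
\end{proof}

A linear map does not change $\Phi$. The map above depends only on the shape $K$, and we regard it as given.

\subsection{Diffusion and gradient steps}
Let $K$ be in normal position and take the sensing radius to be $2$. This is a short range, since thickening an obstacle by three times this amount only doubles its volume. Put
\[
m=n^4,\qquad \delta=\frac1{2m}.
\]
The algorithm moves either one robot, starting at $X^1_0=x_s$, or two robots, starting at $X^1_0=x_s$ and $X^2_0=x_t$. Two robots share their observations. An obstacle $c\in\Pi$ is \emph{active} for robot $i$ at time $\tau$ if $f_c(X^i_\tau)\le2$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Tangential diffusion with drift}\label{alg:main}
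\For{$\tau=0,1,2,\dots$}{
\textbf{Sensing:} List the normals $\nu_c(X^i_\tau)$ of all active obstacles, for every robot $i$.\;
\textbf{Diffusion:} Choose $\zeta_\tau$ uniformly among the unit vectors orthogonal to the list.\;
\textbf{Gradient:} If $\tau<m$, set $v^i_\tau=0$. Otherwise, for one robot, let $v^1_\tau$ point to $x_t$ and have length $\delta$. For two robots, let $v^i_\tau$ point to the other robot and have length $\min(\delta,|X^1_\tau-X^2_\tau|/2)$.\;
\textbf{Motion:} Move each robot in a straight line to $X^i_{\tau+1}=X^i_\tau+\zeta_\tau+v^i_\tau$.\;
}
\end{algorithm}
\medskip

One robot stops when $|X^1_\tau-x_t|\le4n^4$. Two robots stop when they meet. The algorithm \emph{fails} if the list ever has more than $n/2$ entries or a robot touches an obstacle. Given the list, a step takes $O(n^3)$ arithmetic operations and one Gaussian random vector. No map is stored.

\subsection{Convergence and complexity}
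\begin{theorem}\label{thm:main}
There are absolute constants $\alpha_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $K\subset\R^n$ be any convex body in normal position, and suppose that
\[
\Phi\le\alpha_0n,\qquad \Lambda\le e^{n/4}.
\]
With probability at least $1-e^{-n/3}$, Algorithm \ref{alg:main}, with one robot or with two, stops without failing after at most $8n^4\Lambda+300n^8$ steps.
\end{theorem}

The probability is over both the environment and the random steps. With two robots, the two trajectories together form a feasible path from $x_s$ to $x_t$. A planner that may query the sensor at points of its choice can simulate both robots, so it finds an exact path in polynomial time. The density cannot be raised by more than a constant factor.

\begin{theorem}\label{thm:block}
There is an absolute constant $\alpha_1$ with the following property. If $K\subset\R^n$ is in normal position, $\Phi\ge\alpha_1n$ and $\Lambda\ge192n$, then with probability at least $1-e^{-\Phi/8}$ every feasible path from $x_s$ stays within distance $96n$ of $x_s$.
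\end{theorem}

\section{Examples}\label{sec:ex}
By symmetry, a ball or a cube only has to be rescaled to reach normal position. The ball then has radius $6/(2^{1/n}-1)\approx8.7n$, so the sensing radius is of order $1/n$ times the obstacle radius. The cube has flat faces that can be perpendicular to the direction of the target and stop gradient descent. Theorem \ref{thm:main} treats both shapes with the same constants.

A convex robot $A$ translating among Poisson point obstacles has configuration obstacles $c-A$. Here $\Phi$ is the expected number of points in a region as large as the robot. The theorems show that the largest such number compatible with long-range motion has order $n$, whatever the shape of $A$.

Convexity cannot be dropped. Let the obstacles be spherical shells, with an intensity such that a point is surrounded by $n$ of them on average. As the shells become thinner, $\Phi$ tends to zero, while the probability that the start is enclosed tends to at least $1-e^{-n}$.

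\section{Passing Spherical Obstacles Rapidly}\label{sec:ball}
For balls, the diffusion can be replaced by a deterministic rule that keeps the robot against the obstacles, in the spirit of the dimension reduction in \cite[Section 4]{zhai}. In this section $K=B$. Fix $0<\theta<1$ and a sensing radius $R>0$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Following the projected segment}\label{alg:ball}
Divide the segment $[x_s,x_t]$ into pieces of length at most $(1-\theta)R$.\;
\For{each piece, in order}{
Read the sensor, and let $\Pi'$ be the centers of the detected balls.\;
As $a$ runs along the piece, stay at the point nearest to $a$ that has distance at least $1$ from $\Pi'$.\;
}
\end{algorithm}
\medskip

The nearest point is defined by a nonconvex problem. We shall see that it can be computed from the convex program
\begin{equation}\label{eq:program}
\min_{x,\,h}\ h\quad\text{subject to}\quad |x-a|^2\le h,\qquad |x-c|^2-|x-a|^2+h\ge1\quad(c\in\Pi').
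\end{equation}

\begin{theorem}\label{thm:ball}
Let $K=B$, $0<\theta<1$, $n\ge n_0(\theta)$ and $\Phi\le\theta n/3$. With probability at least $1-(1+\Lambda)e^{-n^{1/4}}$ the following holds for every $R>0$. The nearest points in Algorithm \ref{alg:ball} are unique, are given by \eqref{eq:program}, and form a feasible path from $x_s$ to $x_t$ of length at most $\Lambda/(1-\theta)$.
\end{theorem}

For instance, when only a fraction $e^{-n/6}$ of space is free, the path is at most twice as long as the straight segment.

\section{Relation to FPE and Optimal Transport}\label{sec:fpe}
This section explains the design and is not used in the proofs. Let $p(x)=|x-x_t|$. Let $A(x)$ be the orthogonal projection onto the complement of the active normals, divided by its rank. Formally, Algorithm \ref{alg:main} for one robot is a particle scheme for
\[
\frac{\partial\rho}{\partial t}=\delta\,\nabla\cdot(\rho\nabla p)+\frac12\sum_{j,k}\partial_j\partial_k(A_{jk}\rho).
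\]
In \cite{zhai} the diffusion is isotropic and the obstacles act as reflecting walls. Reflection adds a force that can hold a particle in a trap. Here the noise is tangent to the nearby walls, so it needs no reflection and remains a martingale. It keeps spreading as long as $A$ has large rank. The drift may point into an obstacle, but it is so weak that the robot leaves that obstacle behind before its clearance is used up.

Algorithm \ref{alg:ball} follows a transport map. A nearest-point map $P$ onto the free set $F$ is a selection of the subgradient of the convex function $\sup_{x\in F}(\ip{a}{x}-|x|^2/2)$. It is therefore an optimal map for the quadratic cost \cite{villani}. The robot's path is the image of the straight segment under $P$.

\section{Convergence Analysis}\label{sec:proof}
The letter $C$ denotes absolute constants that may change from line to line. We use the generating functional and the Mecke formula for Poisson processes \cite{lp}.

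\subsection{Convergence of Algorithm \ref{alg:main}}
Let $K$ be in normal position. We first introduce a norm that measures how fast translates of an obstacle separate (Lemma \ref{lem:geom}), and show that the robot moves far in this norm (Lemma \ref{lem:escape}). We then control the obstacles it discovers near any fixed point (Lemma \ref{lem:disc}) and pass from fixed points to its random position (Lemma \ref{lem:witness}). Together these bound the number of active obstacles (Lemma \ref{lem:few}). Define
\[
\|z\|=\frac1{4V}\int|\ip{z}{u}|\,dS_M(u).
\]

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(a)] $V/6\le S\le V/4$, and $\vol(K+hB)\le2^{h/6}V$ for $h\ge6$.
\item[(b)] $|z|/(24n)\le\|z\|\le|z|/(16\sqrt n)$.
\item[(c)] $\vol(M\cap(M+z))\le2Ve^{-\|z\|}$, and $\|z\|\le n$ for $z\in M-M$.
\item[(d)] A $\|\cdot\|$-ball of radius $r$ is covered by $C^n$ Euclidean balls of radius $r\sqrt n$.
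\item[(e)] $\int_{2<f_c(x)\le3}\ip{\nu_c(x)}{e}^2\,dc\le V/n$ for every $x$ and every unit vector $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $h\mapsto\vol(K+hB)$ is convex by the Steiner formula and log-concave by the Brunn--Minkowski inequality. Its values at $0$ and $6$ are $V$ and $2V$, and its derivative at $6$ is $S$. Hence $V/6\le S\le(V\log2)/3$, and (a) follows. By \eqref{eq:normal}, $\int|\ip zu|\,dS_M$ lies between $S|z|/n$ and $S|z|/\sqrt n$. This gives (b).

Part (c) is a classical bound \cite{schm}. The function $g(h)=\vol(M\cap(M+hz))/(2V)$ has $g(0)=1$ and, by Cauchy's projection formula, $g'(0+)=-\|z\|$. Since $g^{1/n}$ is concave on its support, $g(1)^{1/n}\le1-\|z\|/n$ for $z\in M-M$.

For (d) we use Ball's inequality \cite{ball}, in the form given in \cite{lyz}: if a measure $\mu$ on the sphere satisfies $\int uu^Td\mu=I$, then the set $\{z:\int|\ip zu|\,d\mu\le1\}$ has volume at most $2^n/n!$. Take $\mu=(n/S)S_M$. It follows that $D=\{z:\|z\|\le1\}$ has volume at most $(48e)^n$. Choose a maximal $\sqrt n$-separated subset of $D$. The open balls of radius $\sqrt n/2$ around its points are disjoint, lie in $2D$ by (b), and have volume at least $1$. So the subset has at most $(96e)^n$ points. Scaling gives (d).

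By the coarea formula, the integral in (e) equals $\int_2^3\int\ip ue^2\,dS_{K+hB}(u)\,dh$. The Steiner formula for area measures gives $S_{K+hB}\le S_M$ for $h\le6$, so the integral is at most $S/n$.
\end{proof}

For the analysis we let the algorithm run forever. After it stops, the drift is zero. Undefined normals are omitted from the list. If the list has more than $n/2$ entries, $\zeta_\tau$ is chosen uniformly on the whole sphere. Thus, given the past, $\zeta_\tau$ is always uniform on the unit sphere of a subspace of dimension at least $n/2$. Such a vector satisfies
\begin{equation}\label{eq:mgf}
\E e^{\ip g\zeta}\le e^{|g|^2/n},\qquad \E e^{\ip{Q\zeta}\zeta}\le\Big(1-\frac{4\tr Q}{n}\Big)^{-1/2}
\end{equation}
for every vector $g$ and every $Q\succeq0$ with $\tr Q<n/4$. The first bound is the usual sub-Gaussian estimate on a sphere. The second follows for rank one by averaging the first over a Gaussian multiple of $g$, and in general by convexity.

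Let $U_\tau$ be the set of $c\in\R^n$ with $f_c(X^i_{\tau'})>2$ for all $i$ and all $\tau'\le\tau$, and let $U_{-1}=\R^n$. The points of $\Pi$ in $U_{\tau-1}\setminus U_\tau$ are \emph{discovered} at time $\tau$. Let $\mathcal G_\tau$ be generated by the positions up to time $\tau$ and by $\Pi\setminus U_{\tau-1}$. Let $\mathcal F_\tau$ also include the points discovered at time $\tau$. The motion uses only discovered points. Hence, by induction, given $\mathcal G_\tau$ the process $\Pi\cap U_{\tau-1}$ is Poisson with intensity at most $\lambda$.

\begin{lemma}\label{lem:escape}
Let $1\le\ell\le\min(t,2m)$ and $r\ge1$, and let $x$ be an $\mathcal F_{t-\ell}$-measurable point. Then
\[
\Prob\big(|X^i_t-X^i_{t-\ell}|>9\sqrt\ell\big)\le e^{-n},\qquad
\Prob\big(\|X^i_t-x\|\le r\big)\le\Big(\frac{Cr^2n}{\ell}\Big)^{n/8}.
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal F_{t-\ell}$ and let $Y$ be the sum of the next $\ell$ random steps. The displacement differs from $Y$ by at most $2m\delta=1$. By \eqref{eq:mgf}, $\Prob(\ip eY>4\sqrt\ell)\le e^{-4n}$ for a unit vector $e$. A union bound over a $\frac12$-net of the sphere with at most $5^n$ points gives $\Prob(|Y|>8\sqrt\ell)\le e^{-n}$. This proves the first claim.

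For $h\ge1$ and any $y$, expanding the square and using \eqref{eq:mgf} gives
\[
\E\exp\Big(-\frac{n|y+\zeta|^2}{8h}\Big)
\le\exp\Big(-\frac n{8h}-\frac{n|y|^2}{8h}\Big(1-\frac1{2h}\Big)\Big)
\le\exp\Big(-\frac n{8h}-\frac{n|y|^2}{8(h+1)}\Big).
\]
Apply this to the steps in reverse order, with parameters $h,h+1,\dots,h+\ell-1$. We obtain $\E\exp(-n|y+Y|^2/(8h))\le(h/\ell)^{n/8}$, and so
\[
\Prob\big(|y+Y|\le\sqrt h\big)\le(eh/\ell)^{n/8}\quad\text{for every }y .
\]
Take $\sqrt h=2r\sqrt n\ge r\sqrt n+1$ and sum over the covering in Lemma \ref{lem:geom}(d).
\end{proof}

The next lemma says, in a weighted form, that $n$ steps discover about as many obstacles as a bounded number of independent sensor readings.

\begin{lemma}\label{lem:disc}
There is an absolute constant $\kappa>0$ with the following property. Let $T\ge1$ and $\beta>0$ satisfy $\Phi\beta T\le\kappa n$. Let $0\le s\le s'\le s+2nT$, and let $b:\R^n\to[0,\infty)$ be a $\mathcal G_s$-measurable function. Let $E$ be the event that
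\begin{equation}\label{eq:beta}
\int_{f_c(X^i_\tau)\le5}b(c)^2\,dc\le\beta^2V
\end{equation}
for all $i$ and all $\tau\in[s,s']$. Then
\[
\E\Big[\one_E\prod_{c\text{ discovered during }[s,s']}(1+b(c))\Big]\le e^n .
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=\Phi\beta/n\le\kappa/T$, $\chi(f)=(3-f)_+^2$, and
\[
\Psi(U,\tau)=\lambda\sum_i\int_Ub(c)\,\chi(f_c(X^i_\tau))\,dc .
\]
Let $R_\tau$ be the product of $1+b(c)$ over the points discovered during $[s,\tau]$, with $R_{s-1}=1$. Let $E_\tau\in\mathcal G_\tau$ be the event that \eqref{eq:beta} holds throughout $[s,\tau]$. We follow two quantities, taken before and after sensing:
\[
L^-_\tau=\one_{E_\tau}R_{\tau-1}e^{\Psi(U_{\tau-1},\tau)},\qquad
L^+_\tau=\one_{E_\tau}R_\tau e^{\Psi(U_\tau,\tau)} .
\]
By \eqref{eq:beta} and Cauchy--Schwarz, $L^-_s\le e^{C\varepsilon n}$.

\emph{Sensing.} Given $\mathcal G_\tau$, the mean of $R_\tau/R_{\tau-1}$ is at most $\exp(\lambda\int_{U_{\tau-1}\setminus U_\tau}b)$. Every $c\in U_{\tau-1}\setminus U_\tau$ has $\chi(f_c(X^i_\tau))\ge1$ for some $i$. Therefore $\E[L^+_\tau\mid\mathcal G_\tau]\le L^-_\tau$.

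\emph{Motion.} The function $\chi$ is nonincreasing, and for $|h|\le2$ it satisfies
\[
\chi(f+h)\le\chi(f)+\chi'(f)h+h^2\one_{f\le5}.
\]
The steps $z_i=\zeta_\tau+v^i_\tau$ have length at most $2$, so \eqref{eq:convex} gives
\begin{equation}\label{eq:incr}
\Psi(U_\tau,\tau+1)-\Psi(U_\tau,\tau)\le\sum_i\big(\ip{g_i}{z_i}+\ip{Q_iz_i}{z_i}\big).
\end{equation}
Here, with $f_c$ and $\nu_c$ evaluated at $X^i_\tau$,
\[
g_i=\lambda\int_{U_\tau}b\,\chi'(f_c)\,\nu_c\,dc,\qquad
Q_i=\lambda\int_{U_\tau}b\,\one_{f_c\le5}\,\nu_c\nu_c^T\,dc .
\]
On $U_\tau$ we have $|\chi'(f_c)|\le2\cdot\one_{2<f_c\le3}$. So on $E_\tau$, Cauchy--Schwarz and Lemma \ref{lem:geom}(e) give $|g_i|\le2\varepsilon\sqrt n$. Cauchy--Schwarz and $\vol(K+5B)\le2V$ give $\tr Q_i\le2\varepsilon n$.

Put $g=\sum g_i$ and $Q=\sum Q_i$. As $\delta\le1/n$, the right side of \eqref{eq:incr} is at most $\ip g{\zeta_\tau}+2\ip{Q\zeta_\tau}{\zeta_\tau}+C\varepsilon$. By Cauchy--Schwarz and \eqref{eq:mgf}, its exponential has conditional mean at most
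\[
e^{C\varepsilon+32\varepsilon^2}(1-64\varepsilon)^{-1/4}\le e^{C\varepsilon}
\]
when $\kappa\le1/128$. Thus $\E[L^-_{\tau+1}\mid\mathcal F_\tau]\le e^{C\varepsilon}L^+_\tau$.

Combining the two estimates, $\E[\one_ER_{s'}]\le\E L^+_{s'}\le e^{C\varepsilon nT}$. This is at most $e^n$ if $\kappa$ is small enough.
\end{proof}

We need to count obstacles near $X^i_t$, a point that depends on those obstacles. A union bound over a net as fine as the sensing radius would cost $e^{Cn\log n}$, which is too much. We replace it by an integral.

\begin{lemma}\label{lem:witness}
There is a measurable function $w:\R^n\to[0,\infty)$ with the following two properties.
\begin{enumerate}
\item[(a)] If $f_{c_1}(x),\dots,f_{c_k}(x)\le2$, then $\displaystyle\int_{|y-x|\le\sqrt n}\prod_{j=1}^kw(y-c_j)\,dy\ge1$.
\item[(b)] For all $x$ and $y$, $\displaystyle\int_{f_c(x)\le5}w(y-c)^2\,dc\le CV\exp\big(-\tfrac12\|y-x\|^{1/2}\big)$.
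\end{enumerate}
\end{lemma}
\begin{proof}
Let $d(y)=\dist(y,K+2B)$. The function $d^2/2$ is convex and has a $1$-Lipschitz gradient. Its Hessian $H$ therefore exists almost everywhere, and $0\preceq H\preceq I$. Define
\[
w=e^{-d^2/2}\det(I+H),
\]
and put $w=0$ where $H$ does not exist.

(a) The convex function $G(y)=\frac12\sum_jd(y-c_j)^2$ vanishes at $x$. The map $\Theta(y)=y+\nabla G(y)$ is a Lipschitz bijection of $\R^n$. Since $\ip{\nabla G(y)}{y-x}\ge G(y)$, we have
\[
|\Theta(y)-x|^2\ge|y-x|^2+2G(y).
\]
So on the set $A=\Theta^{-1}(x+\sqrt nB)$ we have $|y-x|\le\sqrt n$ and $G(y)\le n/2$. Positive semidefinite matrices satisfy $\det(I+\sum H_j)\le\prod\det(I+H_j)$. The integral in (a) is therefore at least
\[
\int_Ae^{-G}\det D\Theta\,dy\ge e^{-n/2}\vol(\sqrt nB)\ge e^{-n/2}2^n\ge1 .
\]

(b) We have $(1+h)^4\le1+15h$ on $[0,1]$, so $\det(I+H)^4\le\det(I+15H)$. The right side is the Jacobian of the bijection $y\mapsto y+15\nabla(d^2/2)(y)$, which multiplies $d$ by $16$. Changing variables and using Lemma \ref{lem:geom}(a), we get
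\begin{equation}\label{eq:w4}
\int w^4e^{d}\le\int\exp\Big(-\frac{d^2}{128}+\frac d{16}\Big)\le CV .
\end{equation}
Put $z=y-x$ and $h=\max(1,\|z\|^{1/2})$. Suppose that $\xi\in K+5B$ and $d(\xi+z)\le h$. By convexity,
\[
\dist(\xi+z/h,K)\le5(1-1/h)+(h+2)/h\le6 .
\]
So both $\xi$ and $\xi+z/h$ lie in $M$. By Lemma \ref{lem:geom}(c), the set of such $\xi$ has volume at most $2Ve^{-\|z\|/h}$. Hence
\[
\int_{K+5B}e^{-d(\xi+z)}\,d\xi\le2Ve^{-\|z\|/h}+2Ve^{-h}\le CV\exp(-\|z\|^{1/2}).
\]
The integral in (b) equals $\int_{K+5B}w(\xi+z)^2d\xi$. Cauchy--Schwarz and \eqref{eq:w4} finish the proof.
\end{proof}

\begin{lemma}\label{lem:few}
There are absolute constants $\alpha_0>0$ and $n_0$ such that the following holds when $\Phi\le\alpha_0n$ and $n\ge n_0$. Fix a time $t$ and a robot $i$. With probability at least $1-C(t+n)e^{-n}$, at most $n/4$ obstacles are active for robot $i$ at time $t$, and all of them were discovered after time $t-m$.
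\end{lemma}
\begin{proof}
We first choose a large absolute integer $T_0$, and then choose $\alpha_0\le1$ and $n_0$. Group the times $\tau\ge0$ by their age $t-\tau$. The \emph{recent window} consists of the ages in $[0,nT_0)$ and has parameter $T=T_0$. For each $T\in\{T_0,2T_0,4T_0,\dots\}$ with $nT<m$, the \emph{old window} with parameter $T$ consists of the ages in $[nT,2nT)$. Empty windows are ignored. The windows contain all ages below $m$, and there are at most $n$ of them.

Let $\mathcal A$ be the event that, for every robot $j$,
\begin{align}
\|X^i_t-X^j_\tau\|&>n&&\text{for }\tau\le t-m,\label{eq:A1}\\
\|X^i_t-X^j_\tau\|&>T^{1/4}&&\text{for $\tau$ in an old window with parameter }T,\label{eq:A2}\\
|X^i_t-X^i_s|&\le9\sqrt{2nT}&&\text{for the first time $s$ of a window with parameter }T.\label{eq:A3}
\end{align}
Apply Lemma \ref{lem:escape}, with $\ell=m$ for \eqref{eq:A1}, $\ell=nT$ for \eqref{eq:A2}, and $\ell=t-s$ for \eqref{eq:A3}. The individual failure probabilities are at most $(C/n)^{n/8}$, $(C/\sqrt T)^{n/8}$ and $e^{-n}$. For large $T_0$ and $n_0$ this gives $\Prob(\mathcal A^c)\le C(t+n)e^{-n}$.

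If an obstacle is active both at $X^i_t$ and at $X^j_\tau$, then $X^i_t-X^j_\tau\in M-M$. By Lemma \ref{lem:geom}(c) and \eqref{eq:A1}, on $\mathcal A$ this forces $\tau>t-m$. It remains to count the active obstacles from each window.

Fix a window $[s,s']$ with parameter $T$. Let $k$ be the number of obstacles discovered in it that are active for robot $i$ at time $t$. For numbers $a>1$ and $\beta>0$ chosen below, let $E_y$ be the event of Lemma \ref{lem:disc} for $b(c)=a\,w(y-c)$. Put
\[
Z=\int_{|y-X^i_s|\le14\sqrt{nT}}\one_{E_y}\prod_{c\text{ discovered during }[s,s']}\big(1+a\,w(y-c)\big)\,dy .
\]
We will arrange that
\begin{equation}\label{eq:arrange}
\Phi\beta T\le\kappa n,\qquad\text{and on $\mathcal A$ the event $E_y$ occurs whenever }|y-X^i_t|\le\sqrt n .
\end{equation}
For each fixed value of $y-X^i_s$ the function $b$ is $\mathcal G_s$-measurable. So Lemma \ref{lem:disc} and Fubini's theorem give $\E Z\le(CT)^{n/2}$. On $\mathcal A$, the domain of integration contains $X^i_t+\sqrt nB$ by \eqref{eq:A3}. Keeping only the $k$ active obstacles in the product, we get $Z\ge a^k$ from Lemma \ref{lem:witness}(a). By Markov's inequality, on $\mathcal A$ and outside an event of probability $e^{-n}$,
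\begin{equation}\label{eq:count}
k\le\frac{n\log(C_1T)}{2\log a},
\end{equation}
where the absolute constant $C_1>1$ does not depend on $T_0$.

For an old window take $a=\exp(T^{1/8}/16)$. On $\mathcal A$, if $|y-X^i_t|\le\sqrt n$, then \eqref{eq:A2} and Lemma \ref{lem:geom}(b) give $\|y-X^j_\tau\|\ge T^{1/4}/4$ throughout the window. By Lemma \ref{lem:witness}(b), $E_y$ then occurs with
\[
\beta=Ca\exp(-T^{1/8}/8)=C\exp(-T^{1/8}/16).
\]
Since $\Phi\le n$, \eqref{eq:arrange} holds when $T_0$ is large. By \eqref{eq:count}, the old windows contribute at most
\[
8n\sum_{T=T_0,2T_0,\dots}T^{-1/8}\log(C_1T)
\]
active obstacles. Fix $T_0$ so large that this is at most $n/8$.

For the recent window take $a=(C_1T_0)^4$ and $\beta=Ca$. By Lemma \ref{lem:witness}(b), every $E_y$ occurs. So \eqref{eq:arrange} holds if $\alpha_0\le\kappa/(\beta T_0)$, and \eqref{eq:count} gives $k\le n/8$.
\end{proof}

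\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N=\lfloor8n^4\Lambda+300n^8\rfloor$. Outside an event of probability $CN^2e^{-n}$, the conclusion of Lemma \ref{lem:few} holds for all robots and all $t\le N$. Assume this. The list then has at most $n/2$ entries at each of these times, so $\zeta_\tau$ is orthogonal to it. Also, no obstacle is active at more than $m$ consecutive times.

We next rule out collisions. Fix a robot and an obstacle $c$. During a step that starts while $c$ is inactive, $f_c>1-\delta$. During a step that starts while $c$ is active and $f_c>0$, inequality \eqref{eq:convex} shows that $f_c$ falls by at most $|v^i_\tau|$. A run of active times that begins at time $0$ ends before the drift starts, so during it $f_c$ stays at least at its positive initial value. During any other run, $f_c\ge1-\delta-m\delta\ge1/4$. Hence the algorithm does not fail.

Two robots take the same random steps. After time $m$ their distance falls by $2\delta=1/m$ per step until they meet. They therefore meet by time $m+\lceil m\Lambda\rceil\le N$.

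For one robot, let $r_\tau=|X^1_\tau-x_t|$ and let $e_\tau$ be a unit vector with $X^1_\tau-x_t=r_\tau e_\tau$. Then $r_m\le\Lambda+m$. If $\tau\ge m$ and the robot has not stopped, then $r_\tau>2/\delta$, and
\[
r_{\tau+1}=|(r_\tau-\delta)e_\tau+\zeta_\tau|
\le r_\tau-\delta+\ip{e_\tau}{\zeta_\tau}+\frac1{2(r_\tau-\delta)}
\le r_\tau-\frac\delta2+\ip{e_\tau}{\zeta_\tau}.
\]
Put $N'=N-m$, so that $N'\ge4(\Lambda+m)/\delta+64/\delta^2$. By \eqref{eq:mgf}, the sum of $\ip{e_\tau}{\zeta_\tau}$ over $m\le\tau<N$ exceeds $\delta N'/4$ with probability at most $\exp(-n\delta^2N'/64)\le e^{-n}$. Otherwise, a robot that had not stopped would have $r_N\le\Lambda+m-\delta N'/4<0$, which is impossible.

Since $\Lambda\le e^{n/4}$, the total exceptional probability $CN^2e^{-n}$ is at most $e^{-n/3}$ for large $n$.
\end{proof}

\subsection{Proof of the bound on the density}
\begin{proof}[Proof of Theorem \ref{thm:block}]
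We show that the surface $\Sigma=\{x:\|x-x_s\|=4\}$ has no free point. This suffices, since by Lemma \ref{lem:geom}(b) the region it encloses lies within distance $96n$ of $x_s$. Replace $K$ by a polytope $K_0\subset K$ of volume at least $0.9V$. This only enlarges the free set. The surface area of $K_0$ is at most $S\le V/4$.

By Lemma \ref{lem:geom}(d), $\Sigma$ is covered by $C^n$ Euclidean balls of radius $\sqrt n$, each of which meets $\Sigma$. Fix one of them, with center $y$. We have $\|x_s-x_t\|\ge8$, so every point $x$ of this ball has $\|\cdot\|$-distance at least $3$ from both $x_s$ and $x_t$. By Lemma \ref{lem:geom}(c), the part of $x-K_0$ outside $(x_s-K)\cup(x_t-K)$ has volume at least $0.9V-4e^{-3}V\ge V/2$. So $x$ is free with probability at most $e^{-\Phi/2}$.

Suppose that the ball contains a free point, and let $x$ be one nearest to $y$. For each obstacle touching $x$, choose a facet through $x$. The polyhedron formed by the outer halfspaces of these facets is free near $x$, so $x$ is its nearest point to $y$. Hence $x$ is the orthogonal projection of $y$ onto the intersection of $k\le n$ of the facet hyperplanes, with linearly independent normals $u_1,\dots,u_k$. These facets belong to different obstacles, and $k=0$ is allowed.

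We count such configurations. Fix facets $F_1,\dots,F_k$ of $K_0$ with independent unit normals $u_j$. The numbers $\ip{c_j}{u_j}$ determine the projection $x$. By Hadamard's inequality, the set of these numbers for which $|x-y|\le\sqrt n$ has volume at most that of a $k$-dimensional ball of radius $\sqrt n$. Comparison with the Gaussian integral bounds this volume by $(2\pi e)^{n/2}$. Given these numbers, the condition $x\in c_j+F_j$ confines $c_j$ to a translate of $-F_j$. Summing over the facets and using the Mecke formula, we see that the ball contains a free point with probability at most
\[
(2\pi e)^{n/2}e^{-\Phi/2}\sum_{k=0}^n\frac{(\lambda V/4)^k}{k!}\le(2\pi e)^{n/2}e^{-\Phi/4}.
\]
The sum over all the balls is at most $C^ne^{-\Phi/4}$. This is at most $e^{-\Phi/8}$ when $\alpha_1$ is large.
\end{proof}

\subsection{Convergence of Algorithm \ref{alg:ball}}
Now let $K=B$. Call a point \emph{$r$-free} if its distance from every center is at least $r$. A \emph{certificate} for a point $a$ at radius $r$ consists of an $r$-free point $p$, centers $c_1,\dots,c_k$ at distance $r$ from $p$, and numbers $\mu_j>0$, such that
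\[
a-p=\sum_j\mu_j(c_j-p),\qquad \sigma:=\sum_j\mu_j<1 .
\]
We allow $k=0$ and call $\sigma$ the \emph{weight}. This is the decomposition underlying the dual complex of a union of balls \cite{edel}. If $x$ is $\rho$-free, then expanding $|x-c_j|^2\ge\rho^2$ and summing gives
\begin{equation}\label{eq:reach}
2\ip{x-p}{a-p}\le\sigma\big(|x-p|^2+r^2-\rho^2\big).
\end{equation}
For $\rho=r$ this is the familiar inequality for sets of positive reach \cite{federer}. It implies
\begin{equation}\label{eq:reach2}
|x-a|^2\ge|p-a|^2+(1-\sigma)|x-p|^2-\sigma(r^2-\rho^2).
\end{equation}
In particular, $p$ is the unique $r$-free point nearest to $a$.

\begin{lemma}\label{lem:law}
Consider the unconditioned Poisson process, a fixed point $a$, and $0<\vartheta<1$. The probability that $a$ has a certificate at radius $r$ of weight at most $\vartheta$ is at least $\Prob(N_1\le N_2)$. Here $N_1$ is Poisson with mean $\Phi r^n$, and $N_2$ is an independent binomial variable with parameters $n$ and $\vartheta$.
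\end{lemma}
\begin{proof}
By scaling, let $r=1$. We count the certificates in which the unit vectors $u_j=c_j-p$ are linearly independent. By the Mecke formula, almost surely no such certificate has a further center at distance exactly $1$ from $p$. As $p$ is unique, there is almost surely at most one such certificate, up to the order of the centers. It is therefore enough to compute their expected number.

Parametrize by $(u,\mu)$, so that $p=a-\sum\mu_ju_j$ and $c_j=p+u_j$. Let $L$ be the span of the $u_j$ and let $\Delta$ be their Gram determinant. The differential of $(u,\mu)\mapsto(c_j)$ splits along $L^\perp$ and $L$. In each of the $n-k$ directions of $L^\perp$ it is the matrix $I-(1,\dots,1)^T\mu^T$, which has determinant $1-\sigma$. Within $L$, each of the maps $(u,\mu)\mapsto(u,p)$ and $(u,p)\mapsto(c_j)$ has Jacobian $\sqrt\Delta$. The full Jacobian is thus $\Delta(1-\sigma)^{n-k}$.

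For independent uniform unit vectors, $\E\Delta=\prod_{j=0}^{k-1}(1-j/n)$. The sphere has area $nV$, and the remaining centers leave $p$ free with probability $e^{-\Phi}$. By the Mecke formula, the expected number for $1\le k\le n$ is
\[
e^{-\Phi}\frac{(n\Phi)^k}{k!}\,\frac{n!}{(n-k)!\,n^k}\int_0^\vartheta\frac{\sigma^{k-1}}{(k-1)!}(1-\sigma)^{n-k}\,d\sigma
=\Prob(N_1=k)\,\Prob(N_2\ge k).
\]
For $k=0$ it is $e^{-\Phi}$. Summing over $k$ proves the lemma.
\end{proof}

The next lemma gives a sufficient condition for a certificate that survives the removal of obstacles. This handles both the conditioning and the limited sensor range.

\begin{lemma}\label{lem:relax}
Suppose that $r>1$ and that some $r$-free point $q$ satisfies $|q-a|^2\le\theta(r^2-1)$. Then for every $\Pi'\subset\Pi$, the solution of \eqref{eq:program} gives a certificate for $a$ at radius $1$, relative to $\Pi'$, of weight at most $\theta$.
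\end{lemma}
\begin{proof}
The pair $(x,h)=(a,1)$ is feasible, so only the finitely many centers within distance $2$ of $a$ matter. A minimizer $(p,h)$ exists, and Slater's condition holds. Let $\mu_0$ and $\mu_c$ be the Lagrange multipliers, and put $\sigma=\sum_c\mu_c$. Stationarity gives $\mu_0+\sigma=1$ and $a-p=\sum_c\mu_c(c-p)$. Evaluating the Lagrangian at $(q,|q-a|^2)$ gives
\[
0\le h\le|q-a|^2-\sum_c\mu_c(|q-c|^2-1)\le(\theta-\sigma)(r^2-1).
\]
Thus $\sigma\le\theta$ and $\mu_0>0$, so $h=|p-a|^2$. The constraints now say that $p$ is $1$-free for $\Pi'$. By complementary slackness, $|p-c|=1$ whenever $\mu_c>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
We first verify the hypothesis of Lemma \ref{lem:relax}, with $r=e^{1/n}$, at every $a\in[x_s,x_t]$. Deleting centers preserves this hypothesis, so we may use the unconditioned process with $\Phi=\theta n/3$.

Fix $a$. Let $\eta=1/100$ and $J=\lceil n^{1/3}\rceil$. For $0\le j\le J$ put
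\[
r_j=e^{(1-j\eta)/n},\qquad \vartheta_j=(1+\eta)\frac{\Phi r_j^n}{n}+\frac1{\sqrt n},
\]
so that $\vartheta_j<1$ for large $n$. Let $D_j$ be the squared distance from $a$ to the $r_j$-free set. By Lemma \ref{lem:law}, a certificate at radius $r_j$ of weight at most $\vartheta_j$ fails to exist with probability at most
\[
\E(1+\eta)^{N_1-N_2}\le\exp\Big(\eta\Phi r_j^n-\frac{\eta n\vartheta_j}{1+\eta}\Big)=e^{-\sqrt n/101}.
\]
When it exists, \eqref{eq:reach2} gives $D_j\le D_{j+1}+\vartheta_j(r_j^2-r_{j+1}^2)$ for $j<J$. Also, $D_J=0$ except with probability $\Phi r_J^n\le ne^{-\eta J}$. Outside these events, for large $n$,
\[
D_0\le\frac{2\eta e^{2/n}}n\sum_{j<J}\vartheta_j
\le\frac{2e^{2/n}}n\Big(\frac{\eta(1+\eta)}{1-e^{-\eta}}\cdot\frac{e\theta}3+\frac{\eta J}{\sqrt n}\Big)\le\frac{1.9\,\theta}n .
\]
Apply this at no more than $n\Lambda+2$ points of the segment, spaced at most $1/n$ apart. For $n\ge n_0(\theta)$ the total failure probability is at most $(1+\Lambda)e^{-n^{1/4}}$. Otherwise, every point of the segment has an $r$-free point at squared distance at most
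\[
\big(\sqrt{1.9\,\theta/n}+1/n\big)^2\le2\theta/n\le\theta(r^2-1).
\]

On this event, Lemma \ref{lem:relax} gives, for every $\Pi'\subset\Pi$ and every $a$ on the segment, a unique nearest $1$-free point $P_{\Pi'}(a)$. Let $p=P_{\Pi'}(a)$ and $p'=P_{\Pi'}(a')$. Apply \eqref{eq:reach} with $r=\rho=1$ at both points and add the two inequalities. This gives $(1-\theta)|p-p'|^2\le\ip{p-p'}{a-a'}$. So each $P_{\Pi'}$ is Lipschitz on the segment with constant $1/(1-\theta)$. In particular, $P_\Pi$ maps the segment to a feasible path from $x_s$ to $x_t$ of length at most $\Lambda/(1-\theta)$.

Finally, we check by induction that the robot follows this path. Suppose that it reads the sensor at $P_\Pi(a)$. The detected set $\Pi'$ contains all centers of the certificate, so $P_{\Pi'}(a)=P_\Pi(a)$. For $a'$ in the current piece, $P_{\Pi'}(a')$ lies within distance $R$ of this point, and therefore lies in no undetected obstacle. It is thus free for $\Pi$, and it equals $P_\Pi(a')$.
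\end{proof}

\section{Conclusion}
Among Poisson translates of any convex body, diffusion restricted to a subspace near the obstacles, together with a weak drift, finds paths at polynomial cost over distances up to $e^{n/4}$. It does so at densities within an absolute constant of the largest possible one. For balls, a deterministic method reaches the exact target with travel within a constant factor of optimal. These results give a rigorous average-case form of the scalability sought in \cite{zhai}, although for different algorithms.

Several questions remain. For a general shape, our exact path needs sensing from both ends, and we do not know whether one short-range robot can complete the final approach in polynomial time. We have not optimized the constant $\alpha_0$, which is very small, or the factor $n^4$. Theorem \ref{thm:ball} suggests asking whether that factor can be made constant for every convex body.

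\end{document}
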